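\documentclass[11pt,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\conn}{\leftrightarrow}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title[Limits of the Random Gaussian Graphical Model]{A Note on the
Infinite-Volume Limits and the Phase Transition of the Random Gaussian
Graphical Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60K35, 82B26, 82B43, 62H22.}

\begin{abstract}
We study large networks under the random Gaussian graphical model, a joint
distribution for edges and node attributes with one essential parameter
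$\theta$. Cai showed that the edges have a limiting distribution along
increasing sequences of graphs. We ask whether edges and attributes converge
jointly to one limit along all locally convergent sequences. On an amenable
transitive graph they do for all but countably many $\theta$, and the
convergence is exponentially fast above a percolation threshold $\theta_c$.
On $\Z^2$ this covers every $\theta$. The exceptional values cannot be removed:
on $\Z^d$ there is at least one for every $d\ge7$, and Cai's limit is
discontinuous there. For large $d$ we show that
$\theta_c=(1+O(d^{-1/2}))4^d/d$ and that two limits coexist at $\theta_c$.
Almost all nodes are isolated in one, and almost all nodes belong to an
infinite cluster in the other.
\end{abstract}

\maketitle

\section{Introduction}

When a network is observed together with attributes of its nodes, one needs a
probability distribution for both kinds of variables. The random Gaussian
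graphical model of Cai (\cite{Cai}) is such a distribution. The attributes are
Gaussian given the edges, and the edges are independent given the attributes.
After a rescaling there is a single parameter $\theta>0$, which measures how
strongly an edge ties the attributes at its two ends.

The main result of \cite{Cai}, Proposition 6 there, says that the distribution
of the edges converges weakly when the underlying finite graphs increase to an
infinite graph $G$. It gives no rate and no description of the limit. It also
does not apply to finite graphs that merely look like $G$ on larger and larger
regions, as tori look like $\Z^d$. So it leaves open whether the distribution of
an observed part of a large network can depend on very remote parts.

In this note we strengthen the limit theorem and show where the stronger
statement fails. Section 2 recalls the model. In Section 3 we construct, on any
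graph of bounded degree, a smallest and a largest joint limit of edges and
attributes. The smallest extends Cai's limit. We call $\theta$ regular if the two
are equal, which happens exactly when every locally convergent sequence of graphs
gives the same limit. On an amenable transitive graph all but countably many
values are regular. In Section 4 we show that every $\theta$ above a finite
percolation threshold $\theta_c$ is regular, with an exponential rate of
convergence in total variation (Theorem \ref{thm:rate}). On $\Z^d$ we have
$\theta_c=0$ if and only if $d\le2$.

Our main results concern the values that are not regular. In Section 5 we prove
that on $\Z^d$ there is such a value for every $d\ge7$
(Theorem \ref{thm:seven}). In Sections 6 and 7 we prove that for large $d$ the
threshold $\theta_c$ is one of them, and that it is asymptotic to $4^d/d$
(Theorem \ref{thm:high}). As $\theta$ increases through $\theta_c$, the mean
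degree of the limiting network drops at once from $d-O(1)$ to an exponentially
small number.

We know of no work on the limit of this model after \cite{Cai}. The closest
results concern a massless gradient field whose edges have one of two positive
conductances. For that field Biskup and Koteck\'y (\cite{BK}) proved phase
coexistence on $\Z^2$. Buchholz (\cite{Buchholz}) proved correlation
inequalities and uniqueness for almost all parameters, and gave another proof of
the planar coexistence; see \cite{BCS} for recent developments. There the
transition is produced by tuning the prior weights of the two conductances. Here
the weights are fixed and equal, one conductance is zero, there is a mass, and
the plane has no transition. Another relative is the random-cluster model with
large $q$, whose transition is discontinuous (\cite{LMMRS}).

Sections 3 and 4 adapt known arguments for the random-cluster model
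(\cite{Grimmett}), including the sharpness method of Duminil-Copin, Raoufi and
Tassion (\cite{DRT}). Section 5 uses an infrared bound (\cite{FSS,FILS}) to
exclude a value of an order parameter, as Biskup and Chayes do (\cite{BC}). Our
interaction does not have the quadratic form that the usual bound requires. We
obtain a substitute by expanding a chessboard estimate to second order, a device
used for dimers in \cite{Taggi}. In Section 6 we derive a Peierls estimate from
the FKG lattice condition and an inequality of Shearer's type (\cite{CGFS}),
without a cluster expansion. Section 7 combines it with a contour count that
goes back to Lebowitz and Mazel (\cite{LM}, see also \cite{BB}).

\section{The Model and Its Monotonicity Properties}

Let $H=(V,E)$ be a finite simple graph. The model of \cite{Cai} is the
distribution $\mu_H$ of a pair $(A,X)\in\{0,1\}^E\times\R^V$ with density
proportional to
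\[
\exp\Big\{-\frac{\alpha}{2}\sum_i x_i^2
-\frac{\beta}{2}\sum_{(i,j)\in E}a_{ij}(x_i-x_j)^2\Big\}.
\]
We assume $\alpha,\beta>0$ and put $\theta=\beta/\alpha$. Replacing $X$ by
$\sqrt\beta X$, we may take $\beta=1$ and $\alpha=1/\theta$.

An edge $e$ is open if $a_e=1$ and closed otherwise. A cluster is a component of
the graph of open edges, and $\conn$ denotes connection in that graph. We write
$\deg(i)$ for the number of open edges at $i$, and call $i$ isolated if
$\deg(i)=0$. For $S\subset V$, let $E(S)$ and $\partial S$ be the sets of edges
with two ends and with exactly one end in $S$, and let
$\bar E(S)=E(S)\cup\partial S$. We write $\mu(\Phi)$ for the mean of $\Phi$ under
$\mu$.

We will also need the model in which the nodes outside a set $S$ are
\emph{pinned}, meaning that their attributes are set to $0$. Let $1_i$ be the
$i$th unit vector, let $b_e=1_i-1_j$ for $e=(i,j)$, and let
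$L(a)=\sum_e a_eb_eb_e^T$. Let $Q^S(a)$ be the $S\times S$ submatrix of
$\theta^{-1}I+L(a)$, and let $\Sigma^S(a)=(\sigma_{ij})$ be its inverse, extended
by zeros. In the pinned model the probability of $A=a$ is proportional to
\[
w^S(a)=\det(\theta Q^S(a))^{-1/2},
\]
and given $A=a$ the vector $X$ is $N(0,\Sigma^S(a))$. We omit the superscript
when $S=V$. The formula
\begin{equation}\label{eq:var}
y^T\Sigma^S(a)y=\max\{2y^Tx-\theta^{-1}|x|^2-x^TL(a)x:\ x=0\text{ off }S\}
\end{equation}
shows that $0\le\Sigma^S(a)\le\theta I$ as quadratic forms. It also shows that
$\Sigma^S(a)$ decreases in $a$ and increases in $S$ and in $\theta$.

Suppose $a_e=0$. Let $a+e$ be the configuration with $e$ opened, and let
$\delta_e=b_e^T\Sigma^S(a)b_e$. The rank-one determinant formula and Cramer's
rule give
\begin{equation}\label{eq:ratios}
\frac{w^S(a+e)}{w^S(a)}=(1+\delta_e)^{-1/2},\qquad
\frac{w^{S\setminus\{i\}}(a)}{w^S(a)}=\Big(\frac{\theta}{\sigma_{ii}}\Big)^{1/2},
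\end{equation}
the second for every $a$ and every $i\in S$. Hence, as in
\cite[Proposition 2]{Cai}, the conditional probability that $e$ is open given the
other edges is
\begin{equation}\label{eq:cond}
\frac{1}{1+\sqrt{1+\delta_e}}\in\Big[\frac1{1+\sqrt{1+2\theta}},\frac12\Big].
\end{equation}
It increases with the other edges and decreases in $S$ and in $\theta$.

The FKG lattice condition of \cite{Cai} extends to edges and pinned nodes
together.

\begin{lem}\label{lem:lattice}
For all $a,a'$ and all $S,T\subset V$,
\[
w^{S\cap T}(a\vee a')\,w^{S\cup T}(a\wedge a')\ge w^S(a)\,w^T(a').
\]
\end{lem}
\begin{proof}
View $\log w^S(a)$ as a function of the indicators of the open edges and of the
pinned nodes. By (\ref{eq:var}) and (\ref{eq:ratios}), its increment in each
variable is nondecreasing in all the others. The function is therefore
supermodular, which is the assertion.
\end{proof}

In particular the edge distributions satisfy the FKG inequality. They are also
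monotonic: the probability that an edge is open, given any set of other edges,
increases with their values. We will use Holley's criterion as well. If the
one-edge conditional probabilities of one positive measure at $a$ are at most
those of another at $a'$ whenever $a\le a'$, then the first is stochastically
smaller. See \cite[Chapter 2]{Grimmett} for these facts. We write $\preceq$ for
the stochastic order of edge marginals.

The next lemma measures the gain from isolating nodes. Let $a^R$ denote $a$ with
all edges of $\bar E(R)$ closed.

\begin{lem}\label{lem:isolate}
If $R\subset S$ contains exactly $k$ whole clusters of $a$, then
\[
w^S(a)\le(1+\theta)^{-(|R|-k)/2}\,w^S(a^R).
\]
\end{lem}
\begin{proof}
Choose a root in each of the $k$ clusters. Starting from $a^R$, attach the other
$|R|-k$ nodes of $R$ one at a time. Each is attached by an edge of $a$ leading to
a root, to a node outside $R$, or to a node already attached. At each step the
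new node is isolated, so $\delta_e\ge\theta$. Then open the remaining edges of
$a$, and apply (\ref{eq:ratios}) at every step.
\end{proof}

\section{The Free and the Wired Limits}

Let $G$ be an infinite connected graph with degrees at most $\Delta$. For a
configuration $a$ on $G$, let $\Sigma(a)$ be the inverse of $\theta^{-1}I+L(a)$
on $\ell^2$. For a finite set of nodes $\Lambda$, let $\mu^0_\Lambda$ be the model
on $(\Lambda,E(\Lambda))$, with all other edges closed. Let $\mu^1_\Lambda$ be the
model with edge set $\bar E(\Lambda)$ in which the nodes outside $\Lambda$ are
pinned. We call these the free and the wired distributions.

A finite graph $H$ \emph{agrees with $G$ on $\Lambda$} if it contains $\Lambda$
and its edges meeting $\Lambda$ are exactly those of $G$. Nothing is assumed about
the rest of $H$. We write $H_n\to G$ if, for each finite $\Lambda$, the graph
$H_n$ agrees with $G$ on $\Lambda$ for all large $n$. Convergence of distributions
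means weak convergence of the finite-dimensional marginals of $(A,X)$.

Suppose $H$ agrees with $G$ on $\Lambda$. By (\ref{eq:cond}) and Holley's
criterion, on the edges of $\bar E(\Lambda)$ we have
\begin{equation}\label{eq:sandwich}
\mu^0_\Lambda\preceq\mu_H(\,\cdot\mid A_e,\ e\notin\bar E(\Lambda))
\preceq\mu^1_\Lambda .
\end{equation}
This remains true if some nodes of $H$ outside $\Lambda$ are pinned.

The covariances depend very little on remote edges. Put
$\rho=\Delta\theta/(1+\Delta\theta)$. If $(\theta^{-1}I+L(a))y$ vanishes on
$\Lambda$, then $|y_i|\le\rho\max_{k\sim i}|y_k|$ for $i\in\Lambda$, and so
$|y_i|\le\rho^{\dist(i,\Lambda^c)}\sup|y|$. Consider two configurations that
coincide on $\bar E(\Lambda)$, on graphs that agree with $G$ on $\Lambda$, with
pinning allowed outside $\Lambda$. For $i,j\in\Lambda$ and $k\notin\Lambda$ their
covariances then satisfy
\begin{equation}\label{eq:local}
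|\sigma_{ij}-\sigma'_{ij}|\le2\theta\rho^{\dist(i,\Lambda^c)},\qquad
|\sigma_{ik}|\le\theta\rho^{\dist(i,\Lambda^c)}.
\end{equation}

\begin{prop}\label{prop:limits}
As $\Lambda$ increases to $G$, the distributions $\mu^0_\Lambda$ and
$\mu^1_\Lambda$ converge to limits $\nu^0\preceq\nu^1$. Under both, $X$ given $A$
is $N(0,\Sigma(A))$. Moreover, $\mu_{H_n}\to\nu^0$ for every sequence $H_n\to G$
if and only if $\nu^0=\nu^1$.
\end{prop}
\begin{proof}
Let $B$ be an increasing event depending on finitely many edges. By
(\ref{eq:sandwich}), $\mu^0_\Lambda(B)$ increases and $\mu^1_\Lambda(B)$ decreases
with $\Lambda$. Such events determine convergence, so the edge marginals
converge. If the two limits are equal, (\ref{eq:sandwich}) also gives convergence
of the edges under $\mu_{H_n}$. By (\ref{eq:local}), the conditional covariances
on a fixed set of nodes approach those of $\Sigma(a)$ uniformly, and the latter
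are continuous in $a$. So convergence of the edges implies joint convergence.

For the converse, take the graph with edge set $\bar E(\Lambda)$ and attach $m$
pendant nodes to each of its nodes $i\notin\Lambda$. Integrating out a pendant
node and its edge multiplies the density by a constant times
\[
1+(1+\theta)^{-1/2}\exp\{-x_i^2/(2+2\theta)\},
\]
which is strictly decreasing in $|x_i|$. As $m\to\infty$, these attributes $X_i$
tend to $0$ in probability, and the distribution tends to $\mu^1_\Lambda$. A
diagonal choice gives $H_n\to G$ with $\mu_{H_n}\to\nu^1$.
\end{proof}

The edge marginal of $\nu^0$ is the limit of \cite{Cai}. We call $\theta$
\emph{regular} if $\nu^0=\nu^1$, and then write $\nu$ for both. The two limits are
invariant under automorphisms of $G$, and their edge marginals decrease
stochastically in $\theta$. Recall that $G$ is amenable if
$\inf_\Lambda|\partial\Lambda|/|\Lambda|=0$.

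\begin{prop}\label{prop:countable}
If $G$ is vertex-transitive and amenable, all but countably many $\theta$ are
regular, and
\begin{equation}\label{eq:sides}
\nu^0_\theta=\lim_{t\downarrow\theta}\nu^0_t,\qquad
\nu^1_\theta=\lim_{t\uparrow\theta}\nu^0_t .
\end{equation}
Thus the regular values are the continuity points of $\theta\mapsto\nu^0_\theta$.
\end{prop}
\begin{proof}
For $b=0,1$ let $v^b=\nu^b(X_i^2)$. These are nondecreasing functions of
$\theta$, and for $i\in\Lambda$ we have
$\mu^0_\Lambda(X_i^2)\ge v^0\ge v^1\ge\mu^1_\Lambda(X_i^2)$. Let $P^b$ be the
logarithm of the sum of $\det Q^\Lambda(a)^{-1/2}$ over the configurations of
$\mu^b_\Lambda$. Then
\[
\frac{dP^b}{d\theta}=\frac1{2\theta^2}\sum_{i\in\Lambda}\mu^b_\Lambda(X_i^2),
\qquad
e^{P^0-P^1}=\mu^1_\Lambda(\partial\Lambda\text{ is closed})
\in[2^{-|\partial\Lambda|},1].
\]
The integral of $(v^0-v^1)/(2\theta^2)$ over any interval is therefore at most
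$|\partial\Lambda|\log2/|\Lambda|$. By amenability $v^0=v^1$ almost everywhere. By
monotonicity the equality holds at every continuity point of $v^0$. At such a
point, couple the two edge configurations so that $A^0\le A^1$. Almost surely
$\Sigma(A^0)-\Sigma(A^1)$ is nonnegative definite with zero diagonal. It is then
zero, and $A^0=A^1$.

For $B$ as in the previous proof, $\nu^0_\theta(B)$ is a supremum and
$\nu^1_\theta(B)$ an infimum of continuous nonincreasing functions of $\theta$.
The first is thus right-continuous and the second left-continuous. Since regular
values are dense, (\ref{eq:sides}) holds for the edges. It holds jointly because
$\Sigma(a)$ is continuous in $\theta$, uniformly in $a$.
\end{proof}

\section{The Percolation Threshold and the Rate of Convergence}

For a finite set of nodes $W$, let $\|\mu-\mu'\|_W$ be the total variation
distance between the joint distributions of the attributes in $W$ and the edges
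meeting $W$. A standard exploration bounds it by a connection probability.

\begin{lem}\label{lem:couple}
If $H$ agrees with $G$ on $\Lambda\supset W$, then
$\|\mu_H-\nu^0\|_W\le2\mu^1_\Lambda(W\conn\Lambda^c)$.
\end{lem}
\begin{proof}
Sample $A$ from $\mu_H$ and $A'$ from $\mu^1_\Lambda$ one edge at a time, using
the same uniform variable for both. At each step choose an unsampled edge of
$\bar E(\Lambda)$ with an end that lies in $\Lambda^c$ or is already joined to
$\Lambda^c$ in $A'$. Holley's criterion, applied to the conditional
distributions, keeps $A\le A'$ on the sampled edges.

When no such edge is left, the unsampled edges of $\bar E(\Lambda)$ form $E(U)$,
where $U$ is the set of nodes not joined to $\Lambda^c$ in $A'$. The set
$\partial U$ is closed in both configurations. So in both models the edges and
attributes in $U$ have conditional distribution $\mu^0_U$, and we take them equal.
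This gives $\|\mu_H-\mu^1_\Lambda\|_W\le\mu^1_\Lambda(W\conn\Lambda^c)$. Letting
$H$ increase to $G$ gives the same bound with $\nu^0$ in place of $\mu_H$.
\end{proof}

Now let $G$ be vertex-transitive, fix a node $o$, and define
\[
\theta_c=\sup\{\theta:\ \nu^1_\theta(o\conn\infty)>0\},
\qquad\sup\emptyset=0.
\]
If $G$ is amenable, $\nu^0$ also percolates for $\theta<\theta_c$, since regular
values are dense. Let $p_c(G)$ be the threshold of independent bond percolation
on $G$. Let $B_n$ be the ball of radius $n$ about $o$, and let $C_n(i)$ be the
event that $i$ is connected to a node at distance $n$ from $i$.

We use two results from \cite{DRT}. Lemma 3.2 there states that a monotonic
measure $\mu$ on the edges of a finite graph satisfies
\begin{equation}\label{eq:osss}
\sum_e\Cov(1_{C_n(o)},A_e)\ge
\frac{n\,\mu(C_n(o))\,(1-\mu(C_n(o)))}{4\max_{i\in B_n}\sum_{k<n}\mu(C_k(i))}.
\end{equation}
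Lemma 3.1 there concerns a convergent, uniformly bounded sequence of nonnegative
increasing differentiable functions $f_n$ on $[0,t_0]$ with
$f_n'\ge nf_n/\sum_{k<n}f_k$. It gives $t_1\in[0,t_0]$ such that $f_n(t)$ decays
exponentially in $n$ for $t<t_1$, and $\lim f_n(t)\ge t-t_1$ for $t>t_1$.

\begin{thm}\label{thm:rate}
Let $G$ be vertex-transitive. Then $\theta_c<\infty$, and $\theta_c=0$ if and only
if $p_c(G)\ge1/2$. Every $\theta>\theta_c$ is regular. For such $\theta$ there are
$C,c>0$ such that
\[
\|\mu_H-\nu\|_W\le C|W|\,e^{-c\dist(W,\Lambda^c)}
\]
whenever $W\subset\Lambda$ and $H$ agrees with $G$ on $\Lambda$.
\end{thm}
\begin{proof}
Apply Lemma \ref{lem:isolate} to the nodes of a self-avoiding path with $n$ edges.
It shows that the path is open with $\nu^1$-probability at most
$2^{\Delta(n+1)}(1+\theta)^{-n/2}$. There are at most $\Delta^n$ such paths from
$o$, so $\theta_c<\infty$.

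Under $\mu^1_\Lambda$ we have $\delta_e\ge(\theta^{-1}+2\Delta)^{-1}$. By
(\ref{eq:cond}), $\nu^1$ lies between two independent percolations whose densities
are less than $1/2$ and tend to $1/2$ as $\theta\to0$. This proves the criterion
for $\theta_c=0$.

Let $f_n(\theta)=\mu^1_{B_{2n}}(C_n(o))$. Then $f_n\to\nu^1(o\conn\infty)$,
because $f_n\ge\nu^1(C_n(o))$ and $\limsup f_n\le\nu^1(C_k(o))$ for each $k$.
Writing $\Sigma=\Sigma^{B_{2n}}(A)$ and differentiating, we get
\[
-f_n'=\frac1{2\theta^2}\Cov(1_{C_n(o)},-\tr\Sigma).
\]
Opening an edge $e$ lowers $\tr\Sigma$ by
\[
\frac{|\Sigma b_e|^2}{1+\delta_e}\ge
\kappa:=\frac{1}{(\theta^{-1}+2\Delta)^2(1+2\theta)}.
\]
So $-\tr\Sigma-\kappa\sum_eA_e$ is increasing. By the FKG inequality, $-f_n'$ is
at least $\kappa/(2\theta^2)$ times the left side of (\ref{eq:osss}).

For $i\in B_n$ and $k<n$, the ball of radius $2\lfloor k/2\rfloor$ about $i$ lies
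in $B_{2n}$. Hence $\mu^1_{B_{2n}}(C_k(i))\le f_{\lfloor k/2\rfloor}$ by
(\ref{eq:sandwich}). Also $1-f_n\ge2^{-\Delta}$ for $n\ge1$. On each compact
interval $[\theta_1,\theta_2]\subset(\theta_c,\infty)$ we thus have
\[
-f_n'\ge c_0\,\frac{nf_n}{\sum_{k<n}f_k}
\]
for some $c_0>0$. Apply the second quoted result to $f_n(\theta_2-t)/c_0$. The
limit vanishes identically, so $t_1=\theta_2-\theta_1$. Thus $f_n(\theta)$ decays
exponentially for every $\theta>\theta_c$.

Finally, $\mu^1_\Lambda(W\conn\Lambda^c)\le|W|f_n$ if $2n<\dist(W,\Lambda^c)$.
Lemma \ref{lem:couple} and Proposition \ref{prop:limits} finish the proof.
\end{proof}

Since $p_c(\Z^2)=1/2>p_c(\Z^3)$ (\cite{Perc}), on $\Z^d$ we have $\theta_c=0$
exactly when $d\le2$. In the plane the limit is therefore unique, and is
approached exponentially fast, for all $\alpha$ and $\beta$.

\section{An Infrared Bound and Non-Uniqueness of the Limit}

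From now on $G=\Z^d$. We write $\PP$ and $\EE$ for the model on the torus
$V=(\Z/\ell\Z)^d$, where $\ell$ is a large power of $4$, and we put $N=\ell^d$. If
$\theta$ is regular, then $\PP\to\nu$ as $\ell\to\infty$. Moreover, let $\Phi$ and
$\Psi$ be bounded continuous functions of finitely many variables, and let
$\Psi_j$ be the translate of $\Psi$ by $j$. For regular $\theta$,
\begin{equation}\label{eq:mixing}
\EE(\Phi\Psi_j)\to\nu(\Phi)\nu(\Psi)
\quad\text{as the torus distance from $0$ to $j$ tends to }\infty .
\end{equation}
For functions of the edges this follows from (\ref{eq:sandwich}). The general case
reduces to that one by conditioning on $A$ and using (\ref{eq:local}).

Summing over the edges shows that the density of $X$, with respect to independent
$N(0,\theta)$ variables, is proportional to $\prod_{(i,j)}K(x_i,x_j)$, where
\[
K(s,t)=1+e^{-(s-t)^2/2}.
\]
We will study the function $F(s)=e^{-s^2/4}$, and we write $F_i=F(X_i)$.

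\begin{lem}\label{lem:vectors}
There are bounded continuous maps $s\mapsto\psi_s$ and $s\mapsto\eta_s$ into a
real Hilbert space such that $\langle\psi_s,\psi_t\rangle=K(s,t)$,
$\langle\eta_s,\psi_t\rangle=F(t)K(s,t)$, and
\[
M(s,t):=\frac{\langle\eta_s,\eta_t\rangle}{K(s,t)}
\le\frac2{\sqrt3}+\frac2{\sqrt5}\,(F(s)+F(t)).
\]
\end{lem}
\begin{proof}
Let $\mathcal F$ be the Hilbert space of real power series in $z$ in which the
$z^n/\sqrt{n!}$ are orthonormal. Then $\langle p,e^{tz}\rangle=p(t)$ for
$p\in\mathcal F$. For $|\lambda|,|\lambda'|<1$, Mehler's formula reads
\[
\langle e^{\lambda z^2/2+sz},e^{\lambda'z^2/2+tz}\rangle
=(1-\lambda\lambda')^{-1/2}
\exp\frac{2st+\lambda's^2+\lambda t^2}{2(1-\lambda\lambda')}.
\]
In $\R\oplus\mathcal F$ take
\[
\psi_s=(1,\ e^{sz-s^2/2}),\qquad
\eta_s=(0,\ e^{z^2/4}+e^{-z^2/4+sz-s^2/2}).
\]
The second entry of $\eta_s$ equals $e^{z^2/2}F(z)K(s,z)$, so the two identities
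hold. Mehler's formula gives
\[
\langle\eta_s,\eta_t\rangle=\frac2{\sqrt3}
\Big(1+e^{-\frac23(s-t)^2-\frac16(s^2+t^2)}\Big)
+\frac2{\sqrt5}\Big(e^{-3s^2/10}+e^{-3t^2/10}\Big).
\]
The first bracket is at most $K(s,t)$, the second is at most $F(s)+F(t)$, and
$K\ge1$.
\end{proof}

For $h\in\R^V$ and $e=(i,j)$, write $\nabla_eh=h_i-h_j$.

\begin{prop}\label{prop:infrared}
Let $u=\EE F_0$. For all $\theta>0$ and $h\in\R^V$,
\[
\EE\Big(\sum_e\nabla_eh\,\nabla_eF\Big)^2\le
\Big(\frac2{\sqrt3}+\frac{4u}{\sqrt5}-u^2\Big)\sum_e(\nabla_eh)^2 .
\]
\end{prop}
\begin{proof}
Put $\xi_s=\eta_s-F(s)\psi_s$. Let $Y(h)$ be the integral of
\[
\prod_{(i,j)}\langle\psi_{x_i}+h_i\xi_{x_i},\ \psi_{x_j}+h_j\xi_{x_j}\rangle
\]
over independent $N(0,\theta)$ variables $x_i$. By Lemma \ref{lem:vectors},
\begin{equation}\label{eq:Y}
\frac{Y(h)}{Y(0)}=\EE\prod_{e=(i,j)}\big(1-\nabla_eh\,\nabla_eF+h_ih_jP_e\big),
\qquad P_e=M(X_i,X_j)-F_iF_j-(\nabla_eF)^2 .
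\end{equation}

Cut the torus into two mirror halves along two hyperplanes that bisect edges. For
each half, multiply the factors of its internal edges by the tensor product of its
vectors $\psi_{x_i}+h_i\xi_{x_i}$ over the cut edges, and integrate over that
half. Then $Y(h)$ is the inner product of the two resulting vectors. By the
Cauchy--Schwarz inequality, $Y(h)^2\le Y(h')Y(h'')$, where $h'$ and $h''$ are the
mirror extensions of the two halves of $h$. Repeating this $\log_2\ell$ times in
each direction gives the chessboard estimate (\cite{FILS})
\[
|Y(h)|\le\prod_{i\in V}Y(h_i\mathbf 1)^{1/N},
\]
where $\mathbf 1$ is the constant vector.

Replace $h$ by $th$ and expand both sides at $t=0$ using (\ref{eq:Y}). The linear
terms vanish. By symmetry, $m=\EE P_e$ and $m'=\EE(\nabla_eF)^2$ do not depend on
$e$. The quadratic terms give
\[
\frac12\EE\Big(\sum_e\nabla_eh\,\nabla_eF\Big)^2-\frac{m'}2\sum_e(\nabla_eh)^2
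+m\sum_{(i,j)}h_ih_j\le md\sum_ih_i^2 .
\]
Since $d\sum_ih_i^2-\sum_{(i,j)}h_ih_j=\frac12\sum_e(\nabla_eh)^2$, the desired
inequality holds with the constant $m+m'=\EE M(X_i,X_j)-\EE F_iF_j$. Cutting the
torus through $(i,j)$ writes $\EE(F_i-u)(F_j-u)$ as a squared norm divided by
$Y(0)$. So $\EE F_iF_j\ge u^2$, and Lemma \ref{lem:vectors} bounds the other term.
\end{proof}

In high dimensions this bound forces $F_0$ to be nearly constant at every regular
$\theta$. But $X_0$ is a mixture of centered Gaussian variables, so $F_0$ can be
nearly constant only if it is close to $0$ or to $1$. We now make this precise.

\begin{thm}\label{thm:seven}
For every $d\ge7$ there is a value $\theta\in(0,\theta_c]$ at which
$\nu^0\ne\nu^1$ on $\Z^d$. The limiting distribution of the edges is discontinuous
in $\theta$ at this value.
\end{thm}
\begin{proof}
Let $\theta$ be regular and put $u=u(\theta)=\nu(F_0)$. Apply
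Proposition \ref{prop:infrared} to a unit eigenvector $h$ of the torus Laplacian
with eigenvalue $\lambda>0$. It bounds $\EE(\sum_ih_iF_i)^2$ by the constant in
that proposition divided by $\lambda$. Sum over an orthonormal basis of such
eigenvectors and divide by $N$. The left side becomes
$\EE F_0^2-\EE(N^{-1}\sum_iF_i)^2$, which tends to $\nu(F_0^2)-u^2$ by
(\ref{eq:mixing}). On the right side, $N^{-1}\sum1/\lambda$ tends to
\[
g_d=\int_{[-\pi,\pi]^d}\frac{(2\pi)^{-d}\,dk}{2\sum_r(1-\cos k_r)}
=\frac1{2d(1-\pi_d)},
\]
where $\pi_d$ is the return probability of simple random walk on $\Z^d$. The
integral decreases with $d$, and $\pi_7=0.0858\ldots$ (\cite[Section 5.9]{Finch}).
Hence $g_d<0.0785$ for $d\ge7$.

Given $A$, the mean of $F_0$ is $y=(1+\sigma_{00}/2)^{-1/2}$, and the mean of
$F_0^2$ is $(1+\sigma_{00})^{-1/2}=y/\sqrt{2-y^2}$. This is a convex function of
$y\in[0,1]$. By Jensen's inequality, every regular $\theta$ satisfies
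\[
\frac{u}{\sqrt{2-u^2}}-u^2\le
0.0785\Big(\frac2{\sqrt3}+\frac{4u}{\sqrt5}-u^2\Big).
\]
At $u=1/3$ the left side exceeds $0.131$ and the right side is less than $0.129$.
So $u(\theta)\ne1/3$.

Suppose every $\theta$ were regular. Then $u$ would be continuous by
Proposition \ref{prop:countable}. Lemma \ref{lem:isolate} with $R=\{0\}$ gives
$\nu(\deg(0)>0)\le4^d(1+\theta)^{-1/2}$, and so
\[
(1+\theta/2)^{-1/2}\le u(\theta)\le(1+\theta/2)^{-1/2}+4^d(1+\theta)^{-1/2}.
\]
Thus $u$ would take every value in $(0,1)$, a contradiction. The remaining
assertions follow from Theorem \ref{thm:rate} and (\ref{eq:sides}).
\end{proof}

\section{A Peierls Estimate from the Lattice Condition}

Theorem \ref{thm:seven} does not locate the jump or describe the two limits. For
that we need to know that long closed boundaries are unlikely. We start with an
inequality valid for all $d$ and $\theta$. For a subset $S$ of the torus let
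\[
Z(S)=\sum_{a:\ a=0\text{ off }E(S)}w(a),\qquad
\tilde Z(S)=2^{-dN}\sum_aw^S(a),\qquad z=Z(V)^{1/N}\ge1 .
\]

\begin{lem}\label{lem:shearer}
For all $S\subset V$ we have $Z(S)\le z^{|S|}$ and
$\tilde Z(S)\le(2^{-d}z)^{|S|}$.
\end{lem}
\begin{proof}
The four functions theorem (\cite{AD}) states that nonnegative functions with
$f_1(a)f_2(a')\le f_3(a\vee a')f_4(a\wedge a')$ for all $a,a'$ satisfy
$\sum f_1\sum f_2\le\sum f_3\sum f_4$. With Lemma \ref{lem:lattice} it shows that
$\log Z$ and $\log\tilde Z$ are supermodular functions of $S$. Both vanish at the
empty set.

Let $\Phi$ be either function. Order the nodes, and let $m_i$ be the increase of
$\Phi$ when $i$ is added to the set of all earlier nodes. Supermodularity gives
$\Phi(S)\le\sum_{i\in S}m_i$, while $\sum_im_i=\Phi(V)$. Averaging over the
translates of $S$ gives $\Phi(S)\le|S|\Phi(V)/N$.
\end{proof}

\begin{prop}\label{prop:surface}
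Let $S\subset V$, and let $D_i$ be the number of edges of $\partial S$ at
$i\in S$. Then
\[
\EE\Big[1\{\partial S\text{ is closed}\}\prod_{i\in S}
(1+D_i\sigma_{ii})^{-1/2}\Big]\le2^{-|\partial S|/2}.
\]
\end{prop}
\begin{proof}
When $\partial S$ is closed, the weight factors over $S$ and its complement. So
the left side equals $Z^*Z(V\setminus S)/Z(V)$, where $Z^*$ is the sum of
$w(a)\prod_{i\in S}(1+D_i\sigma_{ii}(a))^{-1/2}$ over all $a$ vanishing off $E(S)$.

Let $a'$ be any configuration that coincides with such an $a$ on $E(S)$. Then
$Q^S(a')\le Q^S(a)+D$, where $D=\operatorname{diag}(D_i)$. By Hadamard's
inequality,
\[
w^S(a')\ge w(a)\det(I+D^{1/2}\Sigma^S(a)D^{1/2})^{-1/2}
\ge w(a)\prod_{i\in S}(1+D_i\sigma_{ii}(a))^{-1/2}.
\]
Summing over $a'$ gives $Z^*\le2^{|E(S)|}\tilde Z(S)$. By
Lemma \ref{lem:shearer}, the left side in the proposition is at most
$2^{|E(S)|-d|S|}=2^{-|\partial S|/2}$.
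\end{proof}

To use this we must show that non-isolated nodes usually have small conditional
variance. For the rest of the paper $d$ is sufficiently large, $\ell$ is
sufficiently large in terms of $d$, and $c,C$ denote positive absolute constants
that may change from line to line. Unless stated otherwise,
\[
\theta\in J=[4^d/d^2,\ 4^d].
\]
Fix $\eps=10^{-3}$. A nonempty set of nodes $T$ is a \emph{trap} of a
configuration if it is connected by its own open edges, $|T|\le5^d$, and fewer
than $\eps d|T|$ edges of $\partial T$ are open.

\begin{lem}\label{lem:variance}
If the node $i$ lies in no trap of $a$, then $\deg(i)\ge\eps d$ and
\[
\sigma_{ii}(a)\le\frac{1+Cd^{-1/2}}{\deg(i)}\le\frac2{\eps d}.
\]
\end{lem}
\begin{proof}
The bound on the degree holds because $\{i\}$ is not a trap. For the variance we
use Cheeger's argument. Let $g=\Sigma(a)1_i$. Then $g\ge0$, $\sum_jg_j=\theta$,
and
\begin{equation}\label{eq:green}
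(\theta^{-1}+\deg(j))\,g_j=1\{j=i\}+\sum_{k:\,a_{jk}=1}g_k .
\end{equation}
Every $j\ne i$ with $g_j>0$ is thus joined by an open edge to a node where $g$ is
larger. So each nonempty set $\{g>s\}$ with $s\ge d^{-2}$ contains $i$ and is
connected by its own open edges. Its size is at most $\theta d^2\le5^d$. Since it
is not a trap, at least $\eps d\,|\{g>s\}|$ open edges leave it.

Put $h=(g-d^{-2})_+$. Integrating over the level sets of $h^2$ and using the
Cauchy--Schwarz inequality, we get
\[
\eps d|h|^2\le\sum_{(j,k)\text{ open}}|h_j^2-h_k^2|
\le(h^TL(a)h)^{1/2}(4d|h|^2)^{1/2}.
\]
Also $h^TL(a)h\le h^TL(a)g\le h^TQ(a)g=h_i\le|h|$. Hence $|h|\le4/(\eps^2d)$. Now
(\ref{eq:green}) at $j=i$ gives
$\deg(i)\,g_i\le1+2d\cdot d^{-2}+\sqrt{2d}\,|h|\le1+Cd^{-1/2}$.
\end{proof}

Call a node $i$ \emph{weak} if it is not isolated and $\sigma_{ii}>2/(\eps d)$.

\begin{lem}\label{lem:weak}
For every $U\subset V$, the probability that all nodes of $U$ are weak is at most
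$e^{-cd|U|}$. The probability that a given node is not isolated and lies in a trap
is at most $e^{-cd}$.
\end{lem}
\begin{proof}
Suppose all nodes of $U$ are weak. We choose disjoint sets $T_1,T_2,\ldots$ until
their union $R$ covers $U$. If $i\in U\setminus R$ at some stage, then
$\sigma_{ii}(A^R)\ge\sigma_{ii}(A)>2/(\eps d)$. By Lemma \ref{lem:variance}, $i$
lies in a trap of $A^R$, which we take as the next set. Write $t_m=|T_m|$ and
$r=\sum_mt_m$. The resulting family has three properties.
\begin{enumerate}
\item The sets cover $U$. Each meets $U$, has at most $5^d$ nodes, and is
connected by its own open edges.
\item No node of $R$ is isolated in $A$.
\item At most $\eps dr$ open edges of $\bar E(R)$ lie outside $\bigcup_mE(T_m)$.
\end{enumerate}
For the third, charge each such edge to the first set it meets. The event in the
second assertion gives a family of one set with the same properties, where $U$
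consists of the given node.

Fix a family. The number of possible restrictions of $A$ to $\bar E(R)$ is at most
\[
2^{\sum_m|E(T_m)|}\sum_{n\le\eps dr}\binom{2dr}{n}
\le2^{\sum_m|E(T_m)|}(2e/\eps)^{\eps dr}\le\prod_m2^{|E(T_m)|+dt_m/20}.
\]
A cluster contained in $R$ is a union of sets $T_m$ and has at least two nodes.
There are thus at most $\sum_m\min(1,t_m/2)$ such clusters. By
Lemma \ref{lem:isolate} and $(1+\theta)^{-1/2}\le d2^{-d}$, the probability that
the fixed family has the three properties is at most
\[
\prod_md^{t_m}\,2^{|E(T_m)|+dt_m/20-d(t_m-\min(1,t_m/2))}.
\]
Since $\ell$ is large, each $T_m$ can be viewed as a subset of $\Z^d$. The
isoperimetric inequality $|\partial T|\ge2d|T|^{1-1/d}$ then gives
$|E(T_m)|\le0.8\,dt_m$. We use this when $t_m\ge10$, and $|E(T_m)|\le4t_m$ when
$t_m\le9$. In both cases the exponent of $2$ is at most $-dt_m/20$. So the product
is at most $q^r$, where $q=d2^{-d/20}$.

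In a graph of maximum degree $\Delta$, at most $(e\Delta)^t$ connected sets of
size $t$ contain a given node. Since $r\ge|U|$, the sum over all families is at
most
\[
q^{|U|/2}\Big(1+\sum_{t\ge1}(2ed)^tq^{t/2}\Big)^{|U|}\le(2\sqrt q)^{|U|}.
\qedhere
\]
\end{proof}

Call a set $S$ \emph{sealed} if $\partial S$ is closed and no node of $S$ incident
with $\partial S$ is isolated.

\begin{prop}\label{prop:peierls}
For every $S\subset V$ we have $\PP(S\text{ is sealed})\le e^{-c|\partial S|}$.
\end{prop}
\begin{proof}
Let $n=|\partial S|$. We may assume $n>0$, and then $n\ge2d$. Let $Y$ be the number
of weak nodes among the at most $n$ nodes of $S$ incident with $\partial S$. If $S$
is sealed and $Y\le n/(8d)$, then
\[
\prod_{i\in S}(1+D_i\sigma_{ii})^{1/2}\le e^{n/(\eps d)}(1+2d\theta)^{Y/2}
\le e^{n/(\eps d)}4^{dY}\le e^{n/(\eps d)}2^{n/4}.
\]
By Proposition \ref{prop:surface}, this case has probability at most
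$e^{n/(\eps d)}2^{-n/4}$. With $k=\lceil n/(8d)\rceil$, Lemma \ref{lem:weak} gives
\[
\PP(Y\ge k)\le\binom nke^{-cdk}\le(8ed\,e^{-cd})^k\le e^{-cn/16}.
\]
Adding the two bounds proves the result.
\end{proof}

\section{The Transition in High Dimensions}

The constant in Proposition \ref{prop:peierls} is small, but it does not depend on
$d$. That is enough, because there are few contours in high dimensions.

Call two edges \emph{adjacent} if they are sides of one unit square. Connectedness
of a set of edges will refer to this relation. The ends of a connected set of $n$
edges fit in a cube of side $n$. A boundary $\partial S$ contains an even number of
sides of every square, and so does each of its components. Conversely, the squares
generate the cycles of $\Z^d$. So a finite set of edges $\gamma$ with this parity
property is the boundary of a unique finite set, its \emph{interior}. The interior
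lies in every cube that contains the ends of $\gamma$. On the torus, call a
component \emph{small} if its ends fit in a cube of side $\sqrt\ell$, and
\emph{large} otherwise. A small component has an interior in the same way.

The first part of the next lemma is the bound of \cite{LM,BB}. We give a proof
that also covers the torus.

\begin{lem}\label{lem:count}
Each of the following families has at most $d^{Cn/d}$ members:
\begin{enumerate}
\item the finite sets $S\subset\Z^d$ containing $0$ for which $\partial S$ is
connected and $|\partial S|=n$;
\item the subsets $S$ of the torus for which $|\partial S|=n>0$ and all components
of $\partial S$ are large.
\end{enumerate}
\end{lem}
\begin{proof}
Let $\gamma=\partial S$. We first find a set of edges $\tau$ with
$|\gamma\cap\tau|\le n/d$ such that $\gamma\cap\tau$ determines $S$ up to
complement. In the first case, take all edges parallel to a suitable axis. In the
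second, take a suitable image of a fixed spanning tree under translations and
cyclic permutations of the coordinates. These $dN$ maps act transitively on the
edges, so a random image contains each edge with probability less than $1/d$.

Each edge of $\gamma$ lies in $2d-2$ squares, so it has at least $2d-2$ adjacent
edges in $\gamma$. Let $\gamma_0$ be a maximal subset of $\gamma$ whose members are
at distance at least $3$ from each other within $\gamma$. Then
$|\gamma_0|\le n/(2d-1)$, and every edge of $\gamma$ is within distance $2$ of
$\gamma_0$. The set $\gamma'=\gamma_0\cup(\gamma\cap\tau)$ has at most $2n/d$
members, and $\gamma'\cap\tau=\gamma\cap\tau$. Its part in each component of
$\gamma$ is connected in the graph that joins edges at distance at most $5$. That
graph has degree at most $(7d)^5$.

In the first case, $\gamma'$ contains one of the first $n$ edges of the chosen
positive half-axis. The count is at most $dn\sum_{k\le2n/d}(e(7d)^5)^k$, which
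suffices since $n\ge2d$.

In the second case there are at most $n/\sqrt\ell$ components. Choosing a root and
a size for the part of $\gamma'$ in each, we get at most
\[
2dN\,(dN)^{n/\sqrt\ell}\,2^{2n/d}\,(e(7d)^5)^{2n/d}
\]
sets. This suffices since $n\ge\sqrt\ell$ and $(2dN)^{1/\sqrt\ell}\to1$ as
$\ell\to\infty$.
\end{proof}

A \emph{droplet} is a nonempty finite set $S$ with connected boundary such that $S$
or its complement is sealed. On the torus we also require that $\partial S$ be
small and that $S$ be its interior. Proposition \ref{prop:peierls} and
Lemma \ref{lem:count} give, for $n\ge0$,
\begin{equation}\label{eq:droplet}
\PP(0\text{ lies in a droplet }S\text{ with }|\partial S|>n)\le e^{-c\max(n,d)}.
\end{equation}
The event that a given set is a droplet depends on finitely many edges. So the same
bound holds for $\nu$ when $\theta\in J$ is regular.

Let $O$ be a sealed set, and let $\gamma$ be a finite component of $\partial O$, or
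a small one on the torus. Then the interior $S$ of $\gamma$ is a droplet. Indeed,
$\partial S$ and $\partial O$ contain the same sides of each square that meets
$\gamma$. The parity of $1_S+1_O$ is constant on such a square, and hence on all
ends of $\gamma$. On those ends $O$ thus coincides with $S$ or with its complement.

\begin{prop}\label{prop:dichotomy}
For each regular $\theta\in J$, one of the following holds.
\begin{itemize}
\item[(D)] $\nu(0\conn\infty)\ge1-e^{-cd}$.
\item[(S)] $\nu(0\text{ is isolated})\ge1-e^{-cd}$, and
$\nu(0\conn\Z^d\setminus[-n,n]^d)\le e^{-cn}$ for all $n$.
\end{itemize}
\end{prop}
\begin{proof}
Let $O$ be the set of non-isolated nodes, which is sealed. On the torus, let $O'$
be the symmetric difference of $O$ and the interiors of all small components of
$\partial O$. Then $\partial O'$ is the union of the large components. The
indicator of a small interior is constant on the ends of any other component, by
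the argument just given. On a large component the constant is $0$, since its ends
do not fit in a cube of side $\sqrt\ell$. Thus $O'$ coincides with $O$ on the ends
of $\partial O'$, and $O'$ is sealed.

By Proposition \ref{prop:peierls} and Lemma \ref{lem:count}, a large component
exists with probability at most $\sum_{n\ge\sqrt\ell}d^{Cn/d}e^{-cn}$, which tends
to $0$ as $\ell\to\infty$. If there is none, $O'$ is empty or the whole torus. The
nodes in no droplet are then either all in $O$ or all outside $O$.

Let $\Gamma_n$ be the event that $0$ lies in no droplet with at most $n$ boundary
edges, and let $\Gamma=\bigcap_n\Gamma_n$. Apply the last conclusion to $0$ and a
node at maximal distance from it. By (\ref{eq:mixing}) and (\ref{eq:droplet}),
\[
\nu(\Gamma_n,\,0\in O)\,\nu(\Gamma_n,\,0\notin O)\le2e^{-cn}.
\]
Letting $n\to\infty$, we find that $\nu(\Gamma,\,0\in O)=0$ or
$\nu(\Gamma,\,0\notin O)=0$. Also $\nu(\Gamma)\ge1-e^{-cd}$.

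A droplet containing $0$ contains the cluster of $0$. Conversely, a finite cluster
with at least two nodes is sealed. It is the symmetric difference of the interiors
of the components of its boundary, so each of its nodes lies in a droplet.
Therefore $\{0\conn\infty\}=\Gamma\cap\{0\in O\}$. If $\nu(\Gamma,\,0\notin O)=0$,
we get (D). Otherwise $0$ is almost surely isolated or in a droplet, and (S)
follows from (\ref{eq:droplet}).
\end{proof}

It remains to decide which alternative holds. We arrive at the following result.

\begin{thm}\label{thm:high}
There are absolute constants $d_0,c,C>0$ such that on $\Z^d$ with $d\ge d_0$,
\[
(1-e^{-cd})\frac{4^d}{d}\le\theta_c\le\Big(1+\frac C{\sqrt d}\Big)\frac{4^d}{d},
\]
and $\theta_c$ is not regular. More precisely:
\begin{enumerate}
\item For all $\theta\ge\theta_c$, the limit $\nu^0_\theta$ has almost surely no
infinite cluster, and a given node is isolated with probability at least
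$1-e^{-cd}$.
\item Under $\nu^1_{\theta_c}$, and under both limits for all $\theta<\theta_c$, a
given node lies in an infinite cluster with probability at least $1-e^{-cd}$, and
a given edge is open with probability between $1/2-C/d$ and $1/2$.
\end{enumerate}
\end{thm}
\begin{proof}
Let $\theta\in J$ be regular, and let $B$ be a binomial variable with parameters
$2d$ and $1/2$. Then $\tilde Z(\{0\})$ is the mean of $(1+\theta B)^{-1/2}$. By
Lemma \ref{lem:shearer} and Jensen's inequality,
$2^{-d}z\ge\tilde Z(\{0\})\ge(1+d\theta)^{-1/2}$. Hence
\[
\PP(0\text{ is isolated})=\frac{Z(V\setminus\{0\})}{Z(V)}\le\frac1z
\le2^{-d}\sqrt{1+d\theta}.
\]
So (S) implies $\theta\ge(1-e^{-cd})4^d/d$.

Suppose instead that (D) holds. By Lemma \ref{lem:weak}, on a large torus a given
node lies in a trap with probability at most $e^{-cd}$. Let $e=(i,j)$ and
$p=\PP(A_e=1)$. If $e$ is closed and neither end lies in a trap, then
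$\delta_e\le2(\sigma_{ii}+\sigma_{jj})\le C/d$. By (\ref{eq:ratios}),
\[
p=\EE\big[1\{A_e=0\}(1+\delta_e)^{-1/2}\big]\ge(1-C/d)(1-p-2e^{-cd}),
\]
and so
\begin{equation}\label{eq:density}
p\ge\frac12-\frac Cd .
\end{equation}
Thus $\EE\deg(0)\ge d-C$. By (\ref{eq:cond}), $\deg(0)$ is stochastically smaller
than $B$, so $\EE\deg(0)^2\le d^2+d/2$. H\"older's inequality gives
\[
\EE\sqrt{\deg(0)}\ge\frac{(\EE\deg(0))^{3/2}}{(\EE\deg(0)^2)^{1/2}}
\ge(1-C/d)\sqrt d .
\]
Lemma \ref{lem:variance} now yields
$\EE\sigma_{00}^{-1/2}\ge(1-Cd^{-1/2})\sqrt d$. On the other hand,
(\ref{eq:ratios}) and Lemma \ref{lem:shearer} give
\[
\sqrt\theta\ \EE\sigma_{00}^{-1/2}
=\frac{\tilde Z(V\setminus\{0\})}{\tilde Z(V)}\le\frac{2^d}z\le2^d .
\]
So (D) implies $\theta\le(1+Cd^{-1/2})4^d/d$.

Regular values are dense. There is percolation in case (D) and none in case (S).
The bounds on $\theta_c$ follow, and they place it in the interior of $J$. A
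regular $\theta\in J$ therefore satisfies (D) if $\theta<\theta_c$ and (S) if
$\theta>\theta_c$.

Let $\theta$ tend to $\theta_c$ from each side through regular values, and use
(\ref{eq:sides}). The inequalities in (S) concern finitely many edges, so they pass
to $\nu^0_{\theta_c}$. Likewise (\ref{eq:density}) and the bounds
$\nu(C_n(0))\ge1-e^{-cd}$ pass to $\nu^1_{\theta_c}$, and we may then let
$n\to\infty$. The assertions for the other values of $\theta$ follow by
monotonicity and (\ref{eq:cond}).
\end{proof}

We close with two remarks. First, Proposition \ref{prop:limits} turns
Theorem \ref{thm:high} into a statement about the original model, with no pinned
nodes. At $\theta_c$, two finite graphs can both agree with $\Z^d$ on an
arbitrarily large box, while the center is almost certainly isolated in one and has
about $d$ open edges in the other.

Second, two questions remain open. We have not excluded further non-regular values
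below $\theta_c$, although there are at most countably many. We also do not know
whether a non-regular value exists for $3\le d\le6$.

\end{document}
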